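# CONVERGENCE OF SOLUTION SETS IN SET OPTIMIZATION: A COUNTEREXAMPLE AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari, Hussain and Sharma stated a Painlevé–Kuratowski convergence theorem for the solution sets of set optimization problems ordered through the Minkowski difference. We show that this theorem is false: upper convergence fails for interval-valued mappings on $[0,1]$. We give a short proof of lower convergence under their hypotheses and a continuity condition that their argument uses tacitly and that cannot be omitted. Under the same assumptions, we bound the upper limit by an explicit set and recover the full conclusion in two cases. The bound is attained for convex Lipschitz problems with a compact feasible set and a finite-dimensional image space.

**Keywords.** Cancellation law; Minkowski difference; Painlevé–Kuratowski convergence; Quasiconnectedness; Set optimization.

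## 1. Introduction

A basic stability question in optimization is whether the solutions of perturbed problems approach those of the limit problem. For vector problems it goes back to Attouch and Riahi [2]. For set optimization, Gutiérrez *et al.* [3] treated it in the image space, and Han *et al.* [4] in the decision space under convexity assumptions. Han [5] replaced convexity by cone-quasiconnectedness.

Karaman *et al.* [6] used the Minkowski difference to define a partial order on bounded sets. The main result of Ansari, Hussain and Sharma [1, Theorem 4.2] asserts that, for this order, the minimal and the weak minimal solution sets converge in the Painlevé–Kuratowski sense.

**That theorem cannot be proved at full strength, because it is false.** On $[0,1]$, with the cone $\mathbb R_+$, the mappings
$$F_0(x)=[x,\;x+1],\qquad F_n(x)=[x,\;x+1+x/n]$$
satisfy all of its hypotheses. Yet $0$ is the only solution for $F_0$, while every point is a solution for $F_n$. We know of no earlier correction.

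We therefore prove what remains true. Under the hypotheses of [1] and the continuity condition (H) of Section 3, lower convergence has a short direct proof. Under the same assumptions, the upper limit lies in a set $R_0$ determined by the limit problem. Full convergence follows if $R_0$ equals the minimal solution set, or if the values of each perturbed objective are translates of one another. No result of [1] is used.

Several ideas are borrowed. Selecting a minimizer in a level set, and stopping a path where it leaves a bounded neighbourhood, are the devices of [1, Section 4], which attributes its proofs to [5]. The cancellation law is due to Rådström [7]. Our function $\rho$ is the Hausdorff excess minimized over translations by the cone; other scalarizations of this order appear in [6, 8]. The discontinuity of intersections, and with them of Minkowski differences, is a familiar obstacle (see, e.g., [9]), and interiority conditions are the classical remedy. Upper convergence has been obtained in other settings by assuming a converse property; see, e.g., [10].

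Section 2 fixes the terminology. Section 3 shows how to pass to the limit in the order relation. Section 4 contains the counterexamples, the corrected theorem and the sharpness result.

## 2. Preliminaries

Let $X$ be a finite-dimensional real normed space, and let $Y\neq\{0\}$ be a real normed space with closed unit ball $\mathbb B$. Let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior. All set-valued mappings have nonempty bounded values, and $h$ denotes the Hausdorff distance.

**Definition 2.1.** [6] For nonempty $C,D\subseteq Y$, put
$$C\preceq D\iff D-k\subseteq C\ \text{ for some }k\in K,$$
$$C\prec D\iff D-k\subseteq C\ \text{ for some }k\in\operatorname{int}K.$$

These are the relations $\preceq_K^{ml}$ and $\prec_K^{ml}$ of [1], with the Minkowski difference written out. The relation $\preceq$ is reflexive and transitive. If $D$ is bounded and $D-k\subseteq D$, then iteration gives $k=0$. Hence, on bounded sets, $\preceq$ is antisymmetric and $\prec$ is irreflexive.

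**Definition 2.2.** For $T\subseteq X$ and $F:T\rightrightarrows Y$, the level set at $x\in T$, the minimal solution set and the weak minimal solution set are
$$\begin{aligned}
Q(x,F,T)&=\{u\in T: F(u)\preceq F(x)\},\\
E(F,T)&=\{x\in T: F(u)=F(x)\text{ for all }u\in Q(x,F,T)\},\\
W(F,T)&=\{x\in T:\text{no }u\in T\text{ satisfies }F(u)\prec F(x)\}.
\end{aligned}$$

Transitivity of $\preceq$ and irreflexivity of $\prec$ give
$$E\big(F,Q(x,F,T)\big)\subseteq E(F,T)\subseteq W(F,T).\tag{2.1}$$

**Definition 2.3.** [1] Let $T$ be arcwise connected. The mapping $F$ is

(a) *$ml$-quasiconnected* on $T$ if, for each nonempty $D\subseteq Y$, any two points of $\{u\in T:F(u)\preceq D\}$ are joined by a path in that set;

(b) *strictly $ml$-quasiconnected* on $T$ if, for each nonempty $D\subseteq Y$, any two distinct points of that set are joined by a path $\gamma:[0,1]\to T$ with $F(\gamma(t))\prec D$ for $0<t<1$.

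We call $F$ *locally Lipschitz* on $T$ if each point of $T$ has a neighbourhood $U$ and a constant $L$ such that
$$F(u)\subseteq F(v)+L\|u-v\|\mathbb B\qquad(u,v\in U\cap T).$$
The *weak$^\#$ local $(-K)$-Lipschitz* property of [1] asks instead that $F(v)$ meet $z+L\|u-v\|\mathbb B-K$ for each $z\in F(u)$. It follows from the local Lipschitz property, since $0\in K$.

For sets $T_n\subseteq X$, the lower limit $\operatorname{Li}T_n$ consists of the limits of sequences with $x_n\in T_n$ for all large $n$. The upper limit $\operatorname{Ls}T_n$ consists of such limits along subsequences. We write $T_n\xrightarrow{PK}T$ if $\operatorname{Ls}T_n\subseteq T\subseteq\operatorname{Li}T_n$.

**Lemma 2.1.** [7] *Let $C,D,G\subseteq Y$ be nonempty, with $D$ closed and convex and $G$ bounded. If $C+G\subseteq D+G$, then $C\subseteq D$.*

*Proof.* If $c\in C\setminus D$, some continuous linear functional $f$ has $f(c)>\sup_Df$. Then $\sup_{c+G}f>\sup_{D+G}f$, a contradiction. □

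## 3. Limits of Sequences of Set-Valued Mappings

Let $S$ and $S_n$ $(n\ge1)$ be nonempty subsets of $A\subseteq X$, and let $F_n:A\rightrightarrows Y$ for $n\ge0$.

**Definition 3.1.** [1] We write $F_n\xrightarrow{Cml}F_0$ on $A$ if, for each $\varepsilon>0$ and all large $n$,
$$F_n(x)+\varepsilon\mathbb B\preceq F_0(x)\quad\text{and}\quad F_0(x)+\varepsilon\mathbb B\preceq F_n(x)\qquad\text{for all }x\in A.$$

For nonempty bounded $C,D\subseteq Y$, define
$$\rho(C,D)=\inf\{\varepsilon>0: C+\varepsilon\mathbb B\preceq D\}.$$
Taking $k=0$ in Definition 2.1 shows that $\rho\le h$. Composing two inclusions shows that
$$\rho(C,G)\le\rho(C,D)+\rho(D,G).$$
Also, $C\preceq D$ implies $\rho(C,D)=0$. Compactness gives the converse.

**Lemma 3.1.** *If $C$ is compact and $\rho(C,D)=0$, then $C\preceq D$.*

*Proof.* Choose $k_j\in K$ with $D-k_j\subseteq C+j^{-1}\mathbb B$, and fix $d\in D$. The distance from $d-k_j$ to the compact set $C$ tends to $0$. So a subsequence of $(k_j)$ converges to some $k\in K$. Since $C$ is closed, $D-k\subseteq C$. □

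**Assumption 3.1.** We have $S_n\xrightarrow{PK}S$ and $F_n\xrightarrow{Cml}F_0$ on $A$. The values of $F_0$ on $S$ are compact, and
$$h\big(F_0(u),F_0(x)\big)\to0\quad\text{as }u\to x\text{ in }A,\quad\text{for each }x\in S.\tag{H}$$

Under this assumption, let $x_n\in S_n$ converge to $x$, possibly along a subsequence. Then $x\in S$, and the triangle inequality through $F_0(x_n)$ gives
$$\rho\big(F_n(x_n),F_0(x)\big)\to0,\qquad\rho\big(F_0(x),F_n(x_n)\big)\to0.\tag{3.1}$$

**Remark 3.1.** The Lipschitz condition of [1] is defined relative to $S$, but it is applied there at points of $A$; see [1, (3.8), (3.18)]. Read in that way, it implies (H). If all $S_n\subseteq S$, one may take $A=S$, and the literal reading also implies (H). Example 4.2 shows that (H) cannot be omitted in general.

The next lemma is a standard existence argument. It is needed only for the examples and for sharpness.

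**Lemma 3.2.** *If $T$ is compact and $F$ is $h$-continuous on $T$ with compact values, then $E(F,Q(x,F,T))\ne\emptyset$ for each $x\in T$.*

*Proof.* Write $Q(v)=Q(v,F,T)$. By Lemma 3.1, $Q(v)$ is the zero set of the continuous function $u\mapsto\rho(F(u),F(v))$, so it is compact. A chain of level sets therefore has a common point $u$, and $Q(u)$ lies in every member of the chain. By Zorn's lemma, $Q(x)$ contains an inclusion-minimal level set $Q(p)$. For $u\in Q(p)$ we have $Q(u)=Q(p)$, so $F(u)=F(p)$ by antisymmetry. Thus $p\in E(F,Q(x))$. □

## 4. Convergence of the Solution Sets

Put $S_0=S$, and write $E_n=E(F_n,S_n)$ and $W_n=W(F_n,S_n)$ for $n\geq 0$.

**Claim 4.1.** [1, Theorem 4.2] *Let $S$ and all $S_n$ be arcwise connected, and suppose that*

(i) *$F_0$ is compact-valued, locally Lipschitz and strictly $ml$-quasiconnected on $S$;*

(ii) *$F_0$ is weak$^\#$ locally $(-K)$-Lipschitz on $S$;*

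(iii) *$S_n\xrightarrow{PK}S$, and $F_n\xrightarrow{Cml}F_0$ on $A$;*

(iv) *each $S_n$ is closed, and on it $F_n$ is locally Lipschitz and $ml$-quasiconnected with closed convex values;*

(v) *$E(F_n,Q(x_n,F_n,S_n))\neq\emptyset$.*

*Then $E_n\xrightarrow{PK}E_0$ and $W_n\xrightarrow{PK}W_0$.*

As noted in Section 2, (ii) follows from (i). The points $x_n$ in (v) are not quantified in [1]. Our examples satisfy (v) for every choice of $x_n\in S_n$. As a hypothesis, we need only the form used in the proof in [1]: each $x\in E_0$ is the limit of some sequence $x_n\in S_n$ satisfying (v) for large $n$.

**Example 4.1 (Claim 4.1 is false).** Let $X=Y=\mathbb R$, $K=\mathbb R_+$ and $A=S=S_n=[0,1]$. For a nondecreasing Lipschitz function $\ell:[0,1]\to(0,\infty)$, put
$$G_\ell(x)=[x,\;x+\ell(x)].$$
This mapping is Lipschitz with compact convex values. It stays so if extended to $\mathbb R$ by its values at the endpoints. For nonempty $D\subseteq\mathbb R$,
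$$G_\ell(x)\preceq D\iff x\le\inf D\ \text{ and }\ \operatorname{diam}D\le\ell(x).\tag{4.1}$$
Necessity is immediate, and for sufficiency take $k=\inf D-x$. The same equivalence holds for $\prec$ with $x<\inf D$.

Suppose that $u<v$ both satisfy (4.1) and that $u<w<v$. Then $w<\inf D$ and $\operatorname{diam}D\le\ell(u)\le\ell(w)$, so $G_\ell(w)\prec D$. Hence $G_\ell$ is both $ml$-quasiconnected and strictly $ml$-quasiconnected. Taking $D=G_\ell(x)$ also gives
$$E(G_\ell,S)=W(G_\ell,S)=\{x\in[0,1]:\ell(u)<\ell(x)\text{ whenever }0\le u<x\}.$$

Now let $F_n=G_{\ell_n}$ for $n\ge0$, where $\ell_n\to\ell_0$ uniformly. We have verified (i), (ii), (iv) and (H). Condition (iii) holds with $k=0$, and (v) holds by Lemma 3.2. Each of the following choices contradicts the conclusion.

(a) Take $\ell_0=1$ and $\ell_n(x)=1+x/n$. Then
$$E_0=W_0=\{0\},\qquad E_n=W_n=[0,1]\quad(n\ge1).$$

(b) Take $\ell_n(x)=\max\{x,\frac12\}$ for all $n\ge0$. Then $E_n=W_n=\{0\}\cup(\frac12,1]$, so $\frac12\in\operatorname{Ls}E_n\setminus W_0$. The claim thus fails even when nothing is perturbed.

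**Remark 4.1.** Example 4.1(a) also refutes [1, Theorem 4.1] and, with $x_n=1$ and $y_n=0$, [1, Theorem 3.3]. In the proof of the latter, the number $\delta$ in (3.17) depends on a radius $r$. After (3.34), however, $r$ is sent to $0$ with $\delta$ held fixed.

**Example 4.2 (the role of (H)).** Let $X=\mathbb R^2$, $Y=\mathbb R$, $K=\mathbb R_+$ and $A=[0,1]^2$. Take $S=[0,1]\times\{0\}$ and $S_n=[0,1]\times\{1/n\}$. For all $n\ge0$, put
$$F_n(s,0)=[s,\,s+1],\qquad F_n(s,t)=[1-s,\,2-s]\quad(t\neq0).$$
On each feasible segment this is a copy of $G_\ell$ with $\ell=1$. So (i)–(v) hold, with the Lipschitz conditions taken relative to the segments. But $E_0=\{(0,0)\}$ and $E_n=W_n=\{(1,1/n)\}$. Without (H), lower convergence fails too.

We now prove the lower half of Claim 4.1 under (H).

**Theorem 4.1.** *Let Assumption 3.1 and (v) hold. Suppose that $F_0$ is strictly $ml$-quasiconnected on $S$ and each $F_n$ is $ml$-quasiconnected on $S_n$. Then*
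$$W_0=E_0\subseteq\operatorname{Li}E_n\subseteq\operatorname{Li}W_n.$$

*Proof.* Let $x\in W_0$. If $Q(x,F_0,S)$ had a second point, strict quasiconnectedness with $D=F_0(x)$ would give $u\in S$ with $F_0(u)\prec F_0(x)$. Therefore
$$Q(x,F_0,S)=\{x\}.\tag{4.2}$$
In particular $x\in E_0$, so $W_0=E_0$ by (2.1).

Choose $x_n\to x$ as in (v), and put $Q_n=Q(x_n,F_n,S_n)$. For large $n$, pick $p_n\in E(F_n,Q_n)$. By (2.1), $p_n\in E_n\subseteq W_n$, so it suffices to show that $p_n\to x$.

Otherwise there is $r>0$ with $\|x_n-x\|<r<\|p_n-x\|$ along a subsequence. A path in $Q_n$ from $x_n$ to $p_n$ contains a point $z_n$ with $\|z_n-x\|=r$. Along a further subsequence, $z_n\to z\in S$ with $\|z-x\|=r$. Since $F_n(z_n)\preceq F_n(x_n)$, the triangle inequality and (3.1) give
$$\rho\big(F_0(z),F_0(x)\big)\le\rho\big(F_0(z),F_n(z_n)\big)+\rho\big(F_n(x_n),F_0(x)\big)\to0.$$
By Lemma 3.1, $z\in Q(x,F_0,S)$, contradicting (4.2). □

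**Remark 4.2.** This proof, with (3.1) and Lemma 3.1, replaces the route through Lemmas 2.5–2.8, Theorems 3.1 and 3.2, and Lemma 4.1 of [1]. It uses no Lipschitz constant and no closedness of $S_n$. For $n\geq1$, it needs neither continuity of $F_n$ nor closedness or convexity of its values.

For the upper limit, define
$$R_0=\{x\in S:\text{ there are no }y\in S,\ k\in K\text{ with }F_0(x)-k\subseteq\operatorname{int}F_0(y)\}.$$
If $F_0$ has compact values, then $W_0\subseteq R_0$. Indeed, such an inclusion persists when a small element of $\operatorname{int}K$ is added to $k$. If all values of $F_0$ have empty interior, as compact sets do when $\dim Y=\infty$, then $R_0=S$.

**Theorem 4.2.** *Let Assumption 3.1 hold.*

(a) *If each $F_n$ has closed convex values on $S_n$, then $\operatorname{Ls}W_n\subseteq R_0$.*

(b) *If, for each $n\ge1$, the values of $F_n$ on $S_n$ are translates of one another, then $\operatorname{Ls}W_n\subseteq W_0$.*

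*Proof.* Let $x_n\in W_n$ converge to $x\in S$ along a subsequence. Suppose that
$$F_0(x)-k+\delta\mathbb B\subseteq F_0(y)\tag{4.3}$$
for some $y\in S$, $k\in K$ and $\delta\ge0$. Choose $y_n\in S_n$ with $y_n\to y$, and let $\varepsilon>0$. By (3.1), for large $n$ in the subsequence,
$$F_0(x)+\varepsilon\mathbb B\preceq F_n(x_n),\qquad F_n(y_n)+\varepsilon\mathbb B\preceq F_0(y).$$
Composing the corresponding inclusions with (4.3), we obtain $k_n\in K$ with
$$F_n(x_n)-k-k_n+\delta\mathbb B\subseteq F_n(y_n)+2\varepsilon\mathbb B.\tag{4.4}$$

(a) If $x\notin R_0$, compactness of $F_0(x)$ gives (4.3) with $\delta>0$. Take $\varepsilon=\delta/4$ and $e\in\operatorname{int}K$ with $\|e\|\le\delta/2$, so that $-e+2\varepsilon\mathbb B\subseteq\delta\mathbb B$. Cancelling $2\varepsilon\mathbb B$ in (4.4) by Lemma 2.1 gives
$$F_n(x_n)-(k+k_n+e)\subseteq F_n(y_n).$$
Thus $F_n(y_n)\prec F_n(x_n)$, contradicting $x_n\in W_n$.

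(b) If $x\notin W_0$, then (4.3) holds with $\delta=0$ and $k\in\operatorname{int}K$. Take $\varepsilon$ with $k+2\varepsilon\mathbb B\subseteq\operatorname{int}K$, and write $F_n(y_n)=F_n(x_n)-t_n$. Cancelling $F_n(x_n)$ in (4.4) gives
$$t_n\in k+k_n+2\varepsilon\mathbb B\subseteq\operatorname{int}K.$$
Again $F_n(y_n)\prec F_n(x_n)$, a contradiction. □

Theorems 4.1 and 4.2 together give the corrected statement.

**Corollary 4.1.** *Under the hypotheses of Claim 4.1 and (H),*
$$W_0=E_0\subseteq\operatorname{Li}E_n\subseteq\operatorname{Ls}W_n\subseteq R_0.$$
*If, in addition, $R_0=E_0$ or the values of each $F_n$ on $S_n$ are translates of one another, then $E_n\xrightarrow{PK}E_0$ and $W_n\xrightarrow{PK}W_0$.*

The second case includes single-valued objectives. The first occurs, for instance, for $F_0(x)=[x,3-x]$ on $[0,1]$ with $K=\mathbb R_+$, where $R_0=E_0=\{0\}$. Finally, we show that for convex problems no smaller set can replace $R_0$.

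**Proposition 4.1.** *Let $Y$ be finite-dimensional and $S$ compact and convex. Let $F_0$ be Lipschitz on $S$ with compact convex values, and suppose that*
$$F_0((1-t)u+tv)\preceq(1-t)F_0(u)+tF_0(v)\qquad(u,v\in S,\ 0\le t\le1).\tag{4.5}$$
*Then, with $S_n=A=S$, there are mappings $F_n$ satisfying (iii)–(v) such that*
$$\operatorname{Ls}E_n=\operatorname{Ls}W_n=R_0.$$
*If $F_0$ is also strictly $ml$-quasiconnected, then the conclusion of Claim 4.1 holds for all perturbations satisfying (iii)–(v) and (H) if and only if $R_0=E_0$.*

*Proof.* By Lemma 3.2 and (2.1), $\emptyset\neq E_0\subseteq R_0$. Choose a sequence $p_n\in R_0$ that has every point of $R_0$ as a cluster point. Put
$$g_n(x)=\frac{\operatorname{diam}S-\|x-p_n\|}{n},\qquad F_n(x)=F_0(x)+g_n(x)\mathbb B.$$
These mappings are Lipschitz with compact convex values, and they converge to $F_0$ uniformly with respect to $h$. So (iii) holds, and Lemma 3.2 gives (v).

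Since $g_n$ is nonnegative and concave, $F_n$ also satisfies (4.5). If $D-k\subseteq F_n(u)$ and $D-k'\subseteq F_n(v)$ with $k,k'\in K$, then
$$D-\big((1-t)k+tk'\big)\subseteq(1-t)F_n(u)+tF_n(v).$$
Hence $F_n((1-t)u+tv)\preceq D$, which proves (iv).

Suppose that $F_n(p_n)-k\subseteq F_n(y)$ with $k\in K$ and $y\in S\setminus\{p_n\}$. Cancelling $g_n(y)\mathbb B$ gives
$$F_0(p_n)-k+\tfrac1n\|y-p_n\|\mathbb B\subseteq F_0(y),$$
which contradicts $p_n\in R_0$. So $p_n\in E_n$. With Theorem 4.2(a), this yields
$$R_0\subseteq\operatorname{Ls}E_n\subseteq\operatorname{Ls}W_n\subseteq R_0.$$
The last assertion follows from this equality and Corollary 4.1. □
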